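# Clustering with Undersmoothed Density Estimators: Exact Rates and a Limit Law for the Split Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for density-based clustering usually bound the error of a split level by the bias plus the noise of a density estimator. We show that in the plane this can miss the true order throughout the undersmoothing range. For a histogram with hexagonal cells of area $\delta^2$, where $n^{-1/2}\le\delta\ll n^{-1/(2\kappa+2)}$, a regular split with separation exponent $\kappa$ is estimated at the exact rate $(n^2\delta)^{-\kappa/(4\kappa+3)}$, with matching upper and lower tail bounds. At a saddle point the error has a non-Gaussian limit law, and shifting the cells produces independent copies of the limit from the same data. For planar kernel density estimators, the split levels are polynomially more accurate than the estimator itself. For cubic histograms in any dimension $d\ge2$, the noise turns into an explicit deterministic shift. Only the results at saddle points require continuity of the density.

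**MSC Subject Classification:** Primary 62H30; Secondary 62G20, 60K35.

## 1 Introduction

In the approach to clustering proposed by Hartigan [10], one observes an i.i.d. sample $D=(x_1,\dots,x_n)$ from a density $h$ on $\mathbb R^d$, and the clusters at level $\rho$ are the connected components of $\{h\ge\rho\}$. As $\rho$ increases, these components form a tree. Its branch points are the *split levels*.

The guarantees for this tree in [5, 12, 27, 28, 29] share one mechanism. A density estimator with bandwidth $\delta$ has noise of order
$$\sigma:=(n\delta^d)^{-1/2}.$$
A uniform bound on the noise traps each estimated level set between two true ones, and a topological argument does the rest. Steinwart, Sriperumbudur and Thomann [28] carry this out for kernel density estimators (KDEs) without any continuity assumption. Suppose that the level sets are thick of order one, and that two clusters are at distance $\varepsilon^{1/\kappa}$ at height $\varepsilon$ above their split level $\rho^*$. Up to logarithms, their error bound for $\rho^*$ is then
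$$\sigma+\delta^\kappa. \tag{1}$$
This bound suggests that each split needs its own bandwidth $n^{-1/(2\kappa+d)}$, and that a smaller one does as much harm as it does in density estimation. Accordingly, selecting $\delta$ is a central concern of [27, 28].

Our goal is to determine how the error really depends on $\delta$. We read the split levels directly off the plug-in level sets and prove the following.

*i) The exact rate.* For hexagonal histograms in the plane and every $n^{-1/2}\le\delta\ll n^{-1/(2\kappa+2)}$, the error at a regular split has exact order
$$r:=(n^2\delta)^{-\frac{\kappa}{4\kappa+3}}=\sigma^{\frac{4\kappa}{4\kappa+3}}\,(\delta^\kappa)^{\frac{3}{4\kappa+3}}. \tag{2}$$
The sum in (1) is thus replaced by a weighted geometric mean. We also determine both tails of the error up to constants in the exponent.

*ii) The limit law.* At a non-degenerate saddle, the error divided by $r$ converges to a non-Gaussian law that does not depend on the bandwidth sequence. Histograms of the *same* sample on shifted grids have asymptotically *independent* errors.

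*iii) The whole tree.* A single undersmoothed histogram satisfies a weak form of the uncertainty control of [27, 28] on all scales at once. After a pruning step that does not move the split levels, it has the correct number of leaves, and each split is estimated at the rate belonging to its own $\kappa$.

*iv) Other estimators.* For planar KDEs, including the two kernels used in the experiments of [28], the error is polynomially smaller than $\sigma$. For cubic histograms in any dimension $d\ge2$, it is asymptotically a deterministic, non-zero multiple of $\sigma$.

The heuristic behind (2) comes from percolation. At level $\rho^*+\varepsilon$, a cell near the split belongs to the estimated level set with probability about $1/2-\varepsilon/\sigma$. For hexagons, $1/2$ is the critical probability, and this deviation from it affects connectivity only beyond the distance $\delta(\sigma/\varepsilon)^{4/3}$. Equating that distance with the gap $\varepsilon^{1/\kappa}$ gives $\varepsilon=r$.

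Section 2 fixes the assumptions. Section 3 introduces the weak uncertainty control and the pruning, and Section 4 verifies the control for histograms and KDEs. The main results are in Section 5. Section 6 relates them to earlier work, and Section 7 contains the proofs.

## 2 Preliminaries

We use the notation of [28] with the supremum norm. Thus $B(x,s)$ is a closed cube,
$$A^{+s}:=\{x:d(x,A)\le s\},\qquad A^{-s}:=\mathbb R^d\setminus(\mathbb R^d\setminus A)^{+s},$$
and $M_\rho$ is the support of Lebesgue measure restricted to $\{h\ge\rho\}$. Constants $c,C>0$ may change from line to line. They may depend on the distribution and on other fixed quantities, but never on $n$, $\delta$ or $\varepsilon$. For $\kappa=\infty$, exponents are read as limits.

**Assumption P.** The distribution $P$ has a bounded density $h$ that vanishes outside a compact cube $X$. For all $\rho>0$, the sets $M_\rho$ and $\{h\ge\rho\}$ differ by a null set.

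The second requirement follows from the normality assumed in [28]. Next we describe a split, located anywhere in the tree.

**Assumption M.** Assumption P holds. There are a level $\rho^*>0$, an exponent $\kappa\in(0,\infty]$, constants $c_0,\varepsilon_0\in(0,1]$, and disjoint closed cubes $B_1,B_2\subset M_{\rho^*+\varepsilon_0}^{-c_0}$ with centers $a_1,a_2$, such that for all $\varepsilon\in(0,\varepsilon_0]$ and $w:=c_0\varepsilon^{1/\kappa}$:

i) $a_1$ and $a_2$ lie in different components of $M_{\rho^*+\varepsilon}^{+w}$;

ii) $a_1$ and $a_2$ lie in the same component of $M_{\rho^*-\varepsilon}^{-w}$.

We call $B_1,B_2$ *witnesses* of the split. Condition i) expresses the separation exponent of [27, 28]. Condition ii) is its mirror image and takes the place of thickness. Splits of a Hölder density with exponent $\theta\le1$ satisfy both with $\kappa=\theta$.

Lower bounds require the exponent to be exact, which the next assumption ensures.

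**Assumption R.** Assumption M holds and $d=2$. There are a point $z\in X$, a simple polygonal path $\Gamma_+$ from $a_1$ to $a_2$, and a simple closed polygon $\Gamma_-$ with one witness in its interior and the other in its exterior, such that the following holds. For all $\varepsilon\in(0,\varepsilon_0]$ and $x\in\Gamma_\pm$, we have almost everywhere on $B\bigl(x,c_0(\varepsilon^{1/\kappa}+\|x-z\|)\bigr)$
$$\pm(h-\rho^*)\ge-\varepsilon,\qquad\text{and}\qquad \pm(h-\rho^*)\ge\varepsilon\ \text{ if }\ c_0\|x-z\|\ge\varepsilon^{1/\kappa}.$$

We then call the split *regular*. One may think of $z$ as a mountain pass, of $\Gamma_+$ as the ridge and of $\Gamma_-$ as the valley. There are two basic examples.

- Two clusters of a $C^2$ density meet at a non-degenerate saddle $z$, which is the only critical point at that level. Then $\kappa=2$. Near $z$ the curves follow the eigendirections of the Hessian. Elsewhere $\Gamma_+$ runs in $\{h>\rho^*\}$, and $\Gamma_-$ runs along the low side of one loop of the level curve through $z$.
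- The density equals $\rho^*$ on $X$, except on two disjoint closed discs in the interior of $X$, where it takes larger constant values. Then $\kappa=\infty$.

For a decreasing family $(L_\rho)_{\rho>0}$ of subsets of $X$, the empirical split level is
$$\hat\rho=\hat\rho(B_1,B_2):=\sup\{\rho:\text{ some component of }L_\rho\text{ meets both }B_1\text{ and }B_2\},$$
with $\sup\emptyset:=0$. The next section shows how to find $\hat\rho$ without knowing the witnesses.

## 3 A Generic Algorithm for Estimating the Split-Tree

The analysis in [27, 28] rests on the inclusions
$$M_{\rho+\varepsilon}^{-s}\subset L_\rho\subset M_{\rho-\varepsilon}^{+s}. \tag{3}$$
For $\varepsilon\ll\sigma$ they typically fail, because $L_\rho$ has many small holes and islands. We therefore impose them only on large components. From now on, $\rho_0>0$ is a fixed start level below all split levels under consideration.

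**Definition 3.1.** Call a component *large* if its diameter is at least $s$. A decreasing family $(L_\rho)$ has *$(\varepsilon,s)$-control* if for all $\rho\ge\rho_0$:

(a) every large component of $L_\rho$ is contained in $M_{\rho-\varepsilon}^{+s}$;

(b) for every non-empty connected $S\subset M_{\rho+\varepsilon}^{-s}$, there is a component $V$ of $L_\rho$ such that $S\subset V^{+s}$ and no other large component meets $S$.

This property follows from (3), and it is preserved when $\varepsilon$ or $s$ increases. It still suffices for locating splits.

**Proposition 3.2.** *Let Assumption M hold, and let $(L_\rho)$ have $(\varepsilon,s)$-control with $\varepsilon\le\min\{\varepsilon_0,(\rho^*-\rho_0)/2\}$. Suppose that $s$ is smaller than $c_0\varepsilon^{1/\kappa}$, than $d(B_1,B_2)$, and than the radii of $B_1$ and $B_2$. Then $|\hat\rho-\rho^*|\le2\varepsilon$.*

To recover the entire tree, we assume that it is finite and that every cluster has a wide skeleton at a slightly lower level.

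**Assumption T.** Assumption P holds, and there are points $z_1,\dots,z_m$ with the following properties. Here $A_j(\rho)$ is the component of $M_\rho$ containing $z_j$, and it is empty if $z_j\notin M_\rho$.

i) $M_\rho=A_1(\rho)\cup\dots\cup A_m(\rho)$ for all $\rho\ge\rho_0$.

ii) Each pair $i\ne j$ satisfies Assumption M, with its own $\rho^*$, $\kappa$ and witnesses $B_i\subset A_i(\rho^*+\varepsilon_0)$, $B_j\subset A_j(\rho^*+\varepsilon_0)$.

iii) There are $C_0,\beta>0$ such that, for all $j$, all $\rho\ge\rho_0$ and all sufficiently small $s$, some connected $S\subset M_{\rho-C_0s^\beta}^{-s}$ satisfies $A_j(\rho)\subset S^{+C_0s}$.

For Hölder densities, iii) holds with $S=A_j(\rho)$. It also holds for step functions whose level sets are closures of Lipschitz domains.

**Algorithm 1.** Put $\eta_n:=1/\log n$ and $s_n:=\exp(-\sqrt{\log n})$. For each $\rho\ge\rho_0$, keep a component of $L_\rho$ if it contains a component $V'$ of $L_{\rho+\eta_n}$ with $B(y,\eta_n)\subset (V')^{+s_n}$ for some $y$. Return the kept components, ordered by inclusion.

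The look-ahead to a higher level is borrowed from [27]. Here, however, it only decides which branches survive, so the slow sequences $\eta_n$ and $s_n$ do not enter the rates.

**Theorem 3.3.** *Let Assumption T hold, let $n$ be sufficiently large, and let $(L_\rho)$ have $(\eta_n/4,s_n)$-control. If $m=1$, Algorithm 1 reports no split. If $m\ge2$, it returns a tree with exactly $m$ leaves. They can be numbered so that the branches $i$ and $j$ part at the level $\hat\rho(B_i,B_j)$.*

## 4 Uncertainty Control for Undersmoothed Estimators

In this section $d=2$ and $\delta\ge n^{-1/2}$, so that $\sigma\le1$.

Tile the plane with closed regular hexagons $H$ of area $\delta^2$ and fixed orientation. Let $N_H$ be the number of observations in $H$. To break ties, attach independent uniform variables $U_H\in[0,1]$ to the cells. Let $\operatorname{med}(\mu)$ be the median of $N+U$, where $N$ is Poisson with mean $\mu$ and $U$ is an independent uniform variable. The *hexagonal histogram* has the level sets
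$$L_\rho:=X\cap\bigcup\bigl\{H:\ N_H+U_H\ge\operatorname{med}(n\delta^2\rho)\bigr\}. \tag{4}$$
Probabilities $\mathbb P$ include the variables $U_H$.

The tie-breaking matters only for very small cells. The integer part of $\operatorname{med}(\mu)$ is a median of $N$, so it lies within distance $1$ of $\mu$ by [6]. Hence the split levels of (4) and of the ordinary histogram $N_H/(n\delta^2)$ differ by at most $2\sigma^2$.

**Theorem 4.1.** *Let Assumption P hold. There is a constant $C$ such that, for all large $n$, with probability at least $1-1/n$, the family (4) has $(\varepsilon,s)$-control simultaneously for all*
$$s\in[C\delta\log n,\,1],\qquad \varepsilon=C\sigma\Bigl(\frac{\delta\log n}{s}\Bigr)^{3/4}.$$

Smoothing the data afresh at scale $s$ would reduce the noise to $\sigma\delta/s$. Theorem 4.1 says that connectivity alone achieves the exponent $3/4$ in place of $1$, on all scales at once.

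For KDEs, let $K(x)=k(\|x\|_2)$ be a probability density, where $k$ is bounded, non-increasing and zero on $(1,\infty)$. The moving window and Epanechnikov kernels are examples. We use the plug-in sets
$$L_\rho:=\Bigl\{x\in X:\ \frac1{n\delta^2}\sum_{i=1}^nK\Bigl(\frac{x-x_i}\delta\Bigr)\ge\rho\Bigr\}. \tag{5}$$

**Theorem 4.2.** *There is a universal constant $\nu$ with the following property. Let Assumption P hold, and let $b>0$, $0<\vartheta\le b/(2\nu)$ and $n^{-1/2+b}\le\delta\le n^{-b}$. Then for all large $n$, with probability at least $1-1/n$, the family (5) has $(\sigma n^{-\vartheta},\delta n^{\nu\vartheta})$-control.*

## 5 Statistical Analysis

We begin with the exact rate. Recall $r$ from (2).

**Theorem 5.1.** *Let Assumption R hold, and let $\hat\rho$ be computed from (4) with $\delta\ge n^{-1/2}$. There are constants $c,C>0$ such that, for all $\varepsilon$ with $r\le\varepsilon\le c\sigma$ and for both signs,*
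$$\exp\Bigl(-C(\varepsilon/r)^{\frac43+\frac1\kappa}\Bigr)\ \le\ \mathbb P\bigl(\pm(\hat\rho-\rho^*)\ge\varepsilon\bigr)\ \le\ C\exp\Bigl(-c(\varepsilon/r)^{\frac43+\frac1\kappa}\Bigr).$$

We have $\sigma/r\to\infty$ precisely when $\delta=o(n^{-1/(2\kappa+2)})$. For all such bandwidths, $r$ is therefore the exact order of the error. Since the lower bound holds for both signs, subtracting a deterministic correction cannot improve it.

The choice $\delta=n^{-1/2}$ requires no tuning. It leaves $O(1)$ observations per cell, so the histogram itself is inconsistent. Nevertheless $r=n^{-3\kappa/(8\kappa+6)}$, and for every $\kappa$ this exponent is at least three quarters of the tuned exponent $\kappa/(2\kappa+2)$.

Without regularity, the upper bound remains valid up to a logarithm, and it holds for the whole tree.

**Corollary 5.2.** *Let Assumption T hold, and let $n^{-1/2}\le\delta\le n^{-b}$ for some $b>0$. For all large $n$, with probability at least $1-1/n$, Algorithm 1 applied to (4) satisfies the conclusion of Theorem 3.3. On the same event, every split whose exponent satisfies $\delta\le n^{-1/(2\kappa+2)}/\log n$ is estimated with*
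$$|\hat\rho-\rho^*|\le C\Bigl(\frac{\log^3n}{n^2\delta}\Bigr)^{\frac{\kappa}{4\kappa+3}}.$$

Our second main result describes the error at a generic split of a smooth density.

**Theorem 5.3.** *Let Assumption R hold with $\kappa=2$. Assume that $h$ is $C^2$ near $z$ and has a non-degenerate saddle there. Let $\hat\rho$ be computed from (4), where $n\delta^2\to\infty$ and $n\delta^6\to0$.*

*i) There is a random variable $Z$, whose law depends only on $\rho^*$ and the Hessian of $h$ at $z$, such that*
$$(n^2\delta)^{2/11}(\hat\rho-\rho^*)\longrightarrow Z\quad\text{in distribution}.$$
*For $v\ge1$ and both signs, $\exp(-Cv^{11/6})\le\mathbb P(\pm Z\ge v)\le C\exp(-cv^{11/6})$. In particular, $Z$ is not Gaussian.*

*ii) Shift the tiling by $\delta y_1,\dots,\delta y_k$, where the $y_i$ are fixed and no two of the shifted tilings share a boundary segment. Let $\hat\rho_1,\dots,\hat\rho_k$ be the resulting estimates, all computed from the same sample, with independent tie-breaking. Then the variables $(n^2\delta)^{2/11}(\hat\rho_i-\rho^*)$ converge jointly to $k$ independent copies of $Z$.*

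By part ii), re-binning one data set reproduces the sampling fluctuations of $\hat\rho$. Averaging over $k$ shifts divides the variance of the limit by $k$.

For KDEs we obtain a polynomial gain over (1), although we do not identify its exponent.

**Theorem 5.4.** *Let Assumption M hold with $d=2$, and let $\hat\rho$ be computed from (5). For every $b>0$ there is a $\vartheta>0$ such that, for all large $n$ and all $n^{-1/2+b}\le\delta\le n^{-1/(2\kappa+2)-b}$,*
$$\mathbb P\bigl(|\hat\rho-\rho^*|\le2\sigma n^{-\vartheta}\bigr)\ge1-1/n.$$

These results rely on a symmetry between the estimated level set and its complement. The last theorem shows what happens without it. Let $p_c(d)$ be the critical probability of site percolation on $\mathbb Z^d$, and let $\Phi$ be the standard normal distribution function.

**Theorem 5.5.** *Let Assumption M hold with $d\ge2$. Let $L_\rho$ be the part in $X$ of the interior of the union of all grid cubes of side $\delta$ that contain at least $n\delta^d\rho$ observations. If $n^{-1/d+b}\le\delta\le n^{-1/(2\kappa+d)-b}$ for some $b>0$, then*
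$$\frac{\hat\rho-\rho^*}{\sigma}\longrightarrow\sqrt{\rho^*}\;\Phi^{-1}\bigl(1-p_c(d)\bigr)\quad\text{in probability}.$$

The limit is negative for $d=2$ and positive for $d\ge3$, because $p_c(2)>1/2>p_c(3)\ge p_c(4)\ge\dots$, see [4, 9]. In every dimension $d\ge2$, the corrected estimate $\hat\rho-\sigma\sqrt{\hat\rho}\,\Phi^{-1}(1-p_c(d))$ has error $o_{\mathbb P}(\sigma)$.

## 6 Comparisons

**Rates for cluster trees.** The closest statistical results are [27, 28]. Their algorithms add a safety margin, so their error is at least of order $\sigma$ by construction. The bounds of [5, 12, 29] contain the same noise term, or its nearest neighbor analogue. For a planar saddle and up to logarithms, the comparison is as follows.

| bandwidth $\delta$ | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-1/3}$ | $n^{-1/2}$ |
|---|---|---|---|---|
| bound (1) | $n^{-1/3}$ | $n^{-1/4}$ | $n^{-1/6}$ | $1$ |
| exact rate (2) | $n^{-1/3}$ | $n^{-7/22}$ | $n^{-10/33}$ | $n^{-3/11}$ |

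Kim et al. [14] observed that *over*smoothing can preserve the shape of the tree. Our results concern the opposite regime and the heights of the splits.

**Percolation in statistics.** Hartigan [11] and Penrose [22] used percolation to study the consistency of single linkage, and Arias-Castro and Grimmett [2] used it for cluster detection. These papers give no rates or limit laws for split levels.

**Ideas taken from probability.** Balancing a correlation length against the scale of an inhomogeneity is the principle of gradient percolation [20, 24]. Theorem 5.1 applies it at a saddle. For crossing thresholds of homogeneous percolation, the tail exponent $4/3$ appears in [1], and it corresponds to our case $\kappa=\infty$. Theorem 5.3 builds on the scaling limit of Garban, Pete and Schramm [8] and on noise sensitivity [3, 25]. The additional steps are to localize the split at the saddle, and to show that re-binning acts as noise although it changes no observation. The proof of Theorem 4.2 follows the discretization strategy of Muirhead and Vanneuville [18]. Gaussian approximation of shot noise level sets was developed for smooth kernels in [17].

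**Limitations.** We do not improve the rate at the best bandwidth. The exact exponent is proved only for hexagonal cells, where the critical exponents are known. Universality suggests the same exponent for KDEs up to a term of order $\sigma^2$, but we do not prove this. Finally, the gluing step of [27, 28] can handle level sets that hang together only at pinch points, whereas Assumption M requires a corridor below $\rho^*$.

## 7 Proofs

### 7.1 Proofs for the Generic Algorithm in Section 3

**Proof of Proposition 3.2:** Let $w=c_0\varepsilon^{1/\kappa}$. Apply (b) at level $\rho^*-2\varepsilon$ to the component of $M_{\rho^*-\varepsilon}^{-w}$ containing $a_1$ and $a_2$. The resulting $V$ meets both witnesses, so $\hat\rho\ge\rho^*-2\varepsilon$.

A component of $L_{\rho^*+2\varepsilon}$ meeting both witnesses would be large. By (a) it would lie in $M_{\rho^*+\varepsilon}^{+w}$, which also contains $B_1$ and $B_2$. This contradicts M i). ∎

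**Proof of Theorem 3.3:** Write $\eta=\eta_n$ and $s=s_n$. Every positive power of $s$ is $o(\eta)$.

Let $V$ be kept at level $\rho$, with $V'$ and $y$ as in Algorithm 1. Since $V'$ is large, (a) gives $y\in M_{\rho+\eta/2}^{+2s}$. Say that $V$ has *type $j$* if $V'$ and $y$ can be chosen with $y\in A_j(\rho+\eta/2)^{+2s}$. By T i), every kept component has a type. The components containing it at lower levels are kept and inherit its types.

At each level there is at most one component of type $j$. Indeed, T iii) gives a connected $S\subset M_{\rho+\eta/4}^{-4s}$ with $A_j(\rho+\eta/2)\subset S^{+4C_0s}$. If $V$ has type $j$, then $S$ has a point in $B(y,\eta)$, and hence $V$ meets $S^{+2s}$. The latter set is connected and lies in $M_{\rho+\eta/4}^{-s}$, so by (b) only one large component meets it. The output is therefore a union of $m$ chains $V_j(\rho)$. This settles the case $m=1$.

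Now fix $i\ne j$ and $\rho\in[\rho_0,\rho^*+\varepsilon_0/2]$. Apply (b) with $S=B_i$ at level $\rho+\eta$, and take $y=a_i$. This shows that $V_i(\rho)$ exists and meets $B_i$. By (b) at level $\rho$, it is the only large component meeting $B_i$. The same holds for $j$. Thus $V_i(\rho)=V_j(\rho)$ if and only if some component of $L_\rho$ meets both witnesses. By Proposition 3.2 with a small fixed $\varepsilon$, this is the case at $\rho_0$ but not at $\rho^*+\varepsilon_0/2$. Hence the two chains part, and they do so at $\hat\rho(B_i,B_j)$. ∎

### 7.2 Tools from Percolation

A *$t$-rectangle* is an axis-parallel rectangle with side lengths $4t$ and $t$. A set *crosses* it if the set contains a path inside the rectangle joining the two short sides.

Let the hexagons of area $\delta^2$ be independently open or closed. For $0<u\le1/4$ put $\xi:=\delta u^{-4/3}$, and consider a $t$-rectangle with $t\ge10\delta$. The following facts hold with universal constants, and also with the two colors exchanged.

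**(F1)** If all cells meeting the rectangle are open with probability at least $1/2+u$, then the open cells cross it with probability at least $\max\{c,1-Ce^{-ct/\xi}\}$.

**(F2)** If all these cells are open with probability at least $1/2-u$, then the open cells cross it with probability at least $e^{-C(1+t/\xi)}$.

These are the exponential estimate above the correlation length and the Russo–Seymour–Welsh estimate below it [13, 19]. For (F2) one glues $O(1+t/\xi)$ crossings by Harris' inequality. The correlation length is comparable to $\xi$ by [7, Theorem 1.3 and the discussion following it], which sharpens [26].

The next fact is needed only for Theorem 5.3.

**(F3)** Let $Q$ be a square whose boundary is divided into four arcs, and let $\phi:\mathbb R^2\to\mathbb R$ be continuous. Use hexagons of area $\alpha^2$. Let the cell at $x$ be open with probability $1/2+\alpha^{3/4}(\phi(x)+o(1))$, uniformly on $Q$ as $\alpha\to0$. Then the probability of an open path in $Q$ between two given opposite arcs converges to a limit that depends only on $Q$, the arcs and $\phi$.

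This is the inhomogeneous form of the near-critical scaling limit, see [8, Section 10] and, for a profile that changes sign, the treatment of gradient percolation in [8]. The normalization there is $\alpha^2$ divided by the four-arm probability, which is $(c+o(1))\alpha^{3/4}$ by [7, Theorem 1.3]. The term $o(1)$ is harmless by Russo's formula, since the expected number of pivotal cells is $O(\alpha^{-3/4})$, see [19].

**Chains.** Let $\Gamma$ be a polygonal path or a circular arc, let $z$ be a point, and let $w>0$. For a small constant $c_1\le1/10$ put
$$s(x):=c_1(w+\|x-z\|).$$
Walk along $\Gamma$ from one end to the other through points $x_l$, using steps of length $s(x_l)/4$, except that the last step may be shorter. The *link* at $x_l$ consists of the horizontal and the vertical $s(x_l)/2$-rectangle centered at $x_l$. It lies in the box $B(x_l,s(x_l))$. The links form the *$(z,w)$-chain* along $\Gamma$. The chain is *open* if open cells cross all its rectangles, and *closed* if closed cells do.

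A horizontal crossing in one link meets every vertical crossing in the same link and in the adjacent links. An open chain thus contains an open path from its first box to its last. If $\Gamma$ is a loop, the chain contains a loop that is homotopic to $\Gamma$ within the union of the boxes, since the boxes are convex.

**Lemma 7.1.** *Fix $C_1\ge1$. Let $u$ be sufficiently small and $w\ge\xi=\delta u^{-4/3}$. Call a link* good *if all its cells are open with probability at least $1/2+u/C_1$, and* fair *if they are open with probability at least $1/2-C_1u$.*

*i) If all links are good, the chain is open with probability at least $1-Ce^{-cw/\xi}$.*

*ii) If all links are fair, and those with $\|x_l-z\|\ge C_1w$ are good, the chain is open with probability at least $e^{-Cw/\xi}$.*

*The constants depend only on $c_1$, $C_1$ and the number of pieces of $\Gamma$. The same holds with the colors exchanged.*

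**Proof of Lemma 7.1:** The part of $\Gamma$ in $B(z,R)$ has length at most $CR$. So for each $j\ge0$, at most $C$ links satisfy $2^j\le s(x_l)/(c_1w)<2^{j+1}$. By (F1), the failure probability in i) is at most $\sum_jC\exp(-c2^jw/\xi)\le Ce^{-cw/\xi}$.

For ii), Harris' inequality allows us to multiply the crossing probabilities. The boundedly many links with $\|x_l-z\|<C_1w$ contribute at least $e^{-Cw/\xi}$ by (F2). The others contribute at least $\prod_j\max\{c,1-Ce^{-c2^j}\}^C>0$ by (F1). ∎

To obtain independent cells we pass to Poisson samples.

**Lemma 7.2.** *i) For small $\varepsilon>0$ there are Poisson processes $D^\pm$, whose intensities differ from $nh$ by at most $n\varepsilon$, such that $D^-\subset D\subset D^+$ with probability at least $1-2e^{-cn\varepsilon^2}$.*

*ii) Let $\rho$ range over a compact subset of $(0,\infty)$, and let $\sigma\le1$ and $|e|\le c\sigma$. A cell whose count is Poisson with mean $n\delta^2(\rho+e)$ satisfies the condition in (4) with probability $1/2+\gamma e/\sigma$, where $c\le\gamma\le C$. If $\sigma\to0$, $e/\sigma\to0$ and $\rho\to\rho^*$, then $\gamma\to(2\pi\rho^*)^{-1/2}$.*

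**Proof of Lemma 7.2:** *i).* Extend $D$ to an infinite i.i.d. sequence. Take initial segments whose lengths are Poisson with means $n(1\pm\varepsilon/\|h\|_\infty)$, and apply Chernoff's bound.

*ii).* Put $\mu=\rho/\sigma^2$ and write $\operatorname{med}(\mu)=j+f$, with $j$ an integer and $f\in[0,1)$. Then $|j-\mu|\le1$, and $f\ge1/2$ if $j=0$. For $N$ Poisson with mean $\mu'$, the probability in question is
$$f\,\mathbb P(N\ge j+1)+(1-f)\,\mathbb P(N\ge j).$$
It equals $1/2$ at $\mu'=\mu$, and its derivative in $\mu'$ is $f\,\mathbb P(N=j)+(1-f)\,\mathbb P(N=j-1)$. By Stirling's formula, the derivative is comparable to $\mu^{-1/2}$ for $|\mu'-\mu|\le c\sqrt\mu$, and asymptotic to $(2\pi\mu)^{-1/2}$ in the stated limit. Now use $\mu'-\mu=e/\sigma^2$. ∎

### 7.3 Proofs for Section 4

Both (4) and (5) increase when observations are added, and whether $x\in L_\rho$ depends only on the observations in $B(x,2\delta)$. Let $\Pi_\lambda$ be a Poisson process of constant intensity $\lambda$. We write $L_\rho(\Pi_\lambda)$ for the set (4) or (5) computed from $\Pi_\lambda$, without the intersection with $X$.

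**Lemma 7.3.** *Let $2\delta\le t\le1$ and $C\sqrt{\log n/n}\le\varepsilon\le c$. Suppose that for every $\rho\in[\rho_0/2,\|h\|_\infty+2]$ and every $t$-rectangle, each of the following has probability at least $1-n^{-5}$:*

- *the set $L_\rho(\Pi_{n(\rho+\varepsilon)})$ crosses the rectangle;*
- *the complement of $L_\rho(\Pi_{n(\rho-\varepsilon)})$ crosses the rectangle.*

*Then for large $n$, the family computed from $D$ has $(3\varepsilon,5t)$-control with probability at least $1-n^{-2}$.*

**Proof of Lemma 7.3:** For $x\in X$ let $[x]$ be a nearest point of $t\mathbb Z^2$. The square $B([x],2t)$ is tiled by four horizontal $t$-rectangles and also by four vertical ones. We compare $D^\pm$ locally with processes of constant intensity. We then take a union bound over the $O(n)$ grid rectangles and over the $O(\sqrt n)$ relevant levels in $\varepsilon\mathbb Z$. Rounding $\rho$ up or down to such a level shows that, with the stated probability, for all $x\in X$ and $\rho\in[\rho_0,\|h\|_\infty+1]$:

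- if $x\in M_{\rho+3\varepsilon}^{-5t}$, then $L_\rho$ crosses all eight rectangles;
- if $x\notin M_{\rho-3\varepsilon}^{+5t}$, then the complement of $L_\rho$ crosses all eight rectangles.

In either case the eight crossings form a connected set $W(x)$. It contains a loop in $B([x],2t)$ around $x$, so it meets every connected set that contains $x$ and has diameter greater than $4t$.

In the second case, it follows that $x$ lies in no large component. This is (a).

For (b), let $V(x)$ be the component of $L_\rho$ containing $W(x)$. If $x,x'\in S$ and $\|x-x'\|<t$, then $\|[x]-[x']\|\le t$, so $W(x)$ and $W(x')$ intersect. Thus $V(x)$ is locally constant on $S$, and hence constant. It comes within $5t$ of each point of $S$, and every large component meeting $S$ coincides with it.

At level $\|h\|_\infty+1$ there is no large component by (a), so the control is trivial at higher levels. ∎

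**Proof of Theorem 4.1:** Let $C'\delta\log n\le t\le1$ and $\varepsilon=C\sigma(\delta\log n/t)^{3/4}$, with $C$ large and then $C'$ large. By Lemma 7.2 ii) and (F1), each crossing in Lemma 7.3 fails with probability at most
$$C\exp\bigl(-c\,t\,\delta^{-1}(\varepsilon/\sigma)^{4/3}\bigr)\le n^{-5}.$$
Moreover $n\varepsilon^2\ge(\log n)^{3/2}$. Apply Lemma 7.3 to the $O(\log n)$ dyadic values of $t$, and use the monotonicity of the control. ∎

**Proof of Theorem 4.2:** Rescale the plane by $1/\delta$. For $\lambda\asymp\sigma^{-2}\ge n^{2b}$ put
$$F(x):=\lambda^{-1/2}\Bigl(\sum_{y\in\Pi_\lambda}K(x-y)-\lambda\Bigr),$$
and let $u:=cn^{-\vartheta}$. We will find a universal $a\in(0,1)$ such that the following holds with $\nu:=10/a$ and an integer $R\asymp u^{-6/a}$:
$$\text{both }\{F\le u\}\text{ and }\{F\ge-u\}\text{ cross }[0,4R]\times[0,R]\text{ with probability at least }1-n^{-5}. \tag{6}$$
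Lemma 7.3 then applies with $t=R\delta$ and $\varepsilon=C\sigma u$, since $n\sigma^2u^2=u^2/\delta^2\ge n^b$. This gives the theorem.

*Step 1: a self-dual Gaussian model.* Choose $\alpha\asymp u^4$ such that $1/(2\alpha)$ is an integer. For $y\in\alpha\mathbb Z^2$, let $Q_y$ be the square of side $\alpha$ centered at $y$, and let $\bar K(y)$ be the average of $K$ over $Q_y$. With independent standard normal variables $Z_y$, define
$$G_\theta(x):=\alpha\sum_y\bar K(x-y)(Z_y+\theta)=G_0(x)+\theta/\alpha,\qquad x\in\alpha\mathbb Z^2.$$
Declare an edge of $2\alpha\mathbb Z^2$ open if $G_\theta\ge0$ at its midpoint. This model is positively associated and invariant under the lattice symmetries. Each edge depends only on the $Z_y$ within distance $2$. At $\theta=0$ the model is self-dual, by the change $Z\to-Z$ and the shift by $(\alpha,\alpha)$. In particular, rectangles of aspect ratio $8$ are then crossed the short way with probability at least $1/2$.

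By [15, Theorem 1], in every invariant, positively associated bond percolation on the square lattice, the probability of crossing a rectangle the long way is at least $\psi$ of the probability of crossing it the short way. Here $\psi$ is an increasing homeomorphism of $[0,1]$ that depends only on the aspect ratio. So for $\theta\le0$, dual paths cross rectangles of aspect ratio at most $8$ the long way with probability at least a universal constant. Dual loops in well-separated annuli are independent. Hence an open path from $B(y,3)$ reaches distance $\ell$ with probability at most $C\ell^{-a}$, with universal $C$ and $a\in(0,1)$.

*Step 2: a sharp threshold.* Let $p(\theta)$ be the probability of an open path from bottom to top in $[0,4R]\times[0,R]$. We decide this event by exploring the open clusters that meet a horizontal line at a uniformly chosen integer height. For $\theta\le0$, Step 1 shows that each $Z_y$ is queried with probability at most $CR^{-a}$.

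The inequality of [21] bounds the variance of an indicator by the sum, over all variables, of the query probability times the influence $I_y$. Here $I_y$ is the probability that resampling $Z_y$ changes the indicator. Thus
$$p(1-p)\le CR^{-a}\sum_yI_y.$$
Given the other variables, the event is a half-line in $Z_y$. Since $\Phi(1-\Phi)\le C\Phi'$, it follows that $\sum_yI_y\le Cp'(\theta)$. Also $1-p\ge c$ for $\theta\le0$ by Step 1. Therefore $(\log p)'\ge cR^a$ there, and
$$p(-u\alpha/2)\le\exp(-cu\alpha R^a)\le e^{-c/u}.$$
Outside an event of this probability, a dual path crosses the rectangle the long way, and each of its points lies within $\alpha$ of a lattice point with $G_0<u/2$. By symmetry, the same holds with $G_0>-u/2$.

*Step 3: comparison with $F$.* Let $N_y$ count the points of $\Pi_\lambda$ in $Q_y$, and put
$$\bar F(x):=\lambda^{-1/2}\sum_y\bar K(x-y)(N_y-\lambda\alpha^2).$$
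By [16], we can couple each $N_y$ with $Z_y$, independently over $y$, so that $|N_y-\lambda\alpha^2-\alpha\sqrt\lambda Z_y|\le C\log n$ for all relevant $y$ with probability at least $1-n^{-6}$. Since $\vartheta\le b/20$, on this event
$$|\bar F-G_0|\le C\alpha^{-2}\lambda^{-1/2}\log n\le u/4.$$

Because $k$ is bounded and monotone, we have
$$\int\sup_{\|v\|\le\zeta}|K(y+v)-K(y)|\,dy\le C\zeta,\qquad \zeta\le1. \tag{7}$$
Cover the rectangle by squares $J$ of side $1/\lambda\le\alpha$. Let $K_J^+(y)$ and $K_J^-(y)$ be the supremum and the infimum of $K(x'-y)$ over $x'\in J$. Consider a lattice point $x$ within $\alpha$ of $J$. Let $g^\pm$ be $K^\pm_J$ minus the step function that equals $\bar K(x-y)$ on $Q_y$. By (7), for all $x'\in J$,
$$|F(x')-\bar F(x)|\le\max_\pm\ \lambda^{-1/2}\Bigl|\sum_{y\in\Pi_\lambda}g^\pm(y)-\lambda\int g^\pm\Bigr|+C\lambda^{-1/2}.$$
Furthermore $\|g^\pm\|_\infty\le C$ and $\|g^\pm\|_2^2\le C\alpha$. By Bernstein's inequality, the right-hand side exceeds $u/4$ with probability at most $4\exp(-cu^2/\alpha)\le4\exp(-c/u^2)$. There are only polynomially many pairs $(J,x)$. Together with Step 2, this proves (6). ∎

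### 7.4 Proofs for Section 5

**Proof of Theorem 5.1:** Put $u=\varepsilon/\sigma$, $\xi=\delta u^{-4/3}$ and $w=\varepsilon^{1/\kappa}$. Since $\delta\sigma^{4/3}=(n^2\delta)^{-1/3}=r^{4/3+1/\kappa}$, we have
$$w/\xi=(\varepsilon/r)^{\frac43+\frac1\kappa}\ge1.$$
Consider the $(z,w)$-chains along $\Gamma_+$ and $\Gamma_-$. Choose $c_1$ so small that:

- the cells of each link lie in the ball that Assumption R provides for $\varepsilon/8$;
- the end boxes along $\Gamma_+$ lie in $B_1$ and $B_2$;
- the boxes along $\Gamma_-$ avoid $B_1\cup B_2$.

Call a cell open at level $\rho$ if it satisfies the condition in (4). If the chain along $\Gamma_+$ is open at level $\rho$, then $\hat\rho\ge\rho$. If the chain along $\Gamma_-$ is closed, then the complement of $L_\rho$ contains a loop with different winding numbers around $B_1$ and $B_2$, so $\hat\rho\le\rho$.

Take $D^\pm$ from Lemma 7.2 with $\varepsilon/8$ in place of $\varepsilon$. By Assumption R, the intensity of $D^-$ is at least $n(\rho^*-\varepsilon/4)$ on all links along $\Gamma_+$. It is at least $n(\rho^*+2\varepsilon)$ on those with $c_0\|x_l-z\|\ge(3\varepsilon)^{1/\kappa}$. Lemma 7.2 ii) and Lemma 7.1 now give two estimates for the cells computed from $D^-$.

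- At level $\rho^*-\varepsilon/2$ all links are good. The chain is open with probability at least $1-Ce^{-cw/\xi}$.
- At level $\rho^*+\varepsilon$ all links are fair and the distant ones are good. The chain is open with probability at least $e^{-Cw/\xi}$.

In the same way, for $D^+$ the chain along $\Gamma_-$ is closed at level $\rho^*+\varepsilon/2$ with probability at least $1-Ce^{-cw/\xi}$. It is closed at level $\rho^*-\varepsilon$ with probability at least $e^{-Cw/\xi}$.

These are the four asserted bounds, up to the probability that $D^-\subset D\subset D^+$ fails. Since $\xi\le w\le1$,
$$n\varepsilon^2=u^{-2/3}\xi^{-2}\ge u^{-2/3}\,w/\xi.$$
For $u$ below a small constant, that probability is therefore at most $\frac12e^{-Cw/\xi}$. ∎

**Proof of Corollary 5.2:** We work on the event of Theorem 4.1. For $s=s_n$ it gives an $\varepsilon$ that is $o(\eta_n)$, so Theorem 3.3 applies.

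For a given split, let $\varepsilon$ be a large multiple of $(\log^3n/(n^2\delta))^{\kappa/(4\kappa+3)}$, and let $s=c\varepsilon^{1/\kappa}$. Then $C\sigma(\delta\log n/s)^{3/4}\le\varepsilon$. The restrictions on $\delta$ give $s/(\delta\log n)\to\infty$. Now apply Proposition 3.2. ∎

**Proof of Theorem 5.3:** Let $g(x)=\frac12x^\top\nabla^2h(z)x$ and $w=r^{1/2}$. Then $r/\sigma=(\delta/w)^{3/4}\to0$. Fix $v\in\mathbb R$ and consider the level $\rho=\rho^*+vr$.

Since $nr^2\to\infty$, we can take $D^\pm$ from Lemma 7.2 with some $\varepsilon=o(r)$ satisfying $n\varepsilon^2\to\infty$. In Steps 1 to 3, the cells are computed from either one of these processes.

Assumption R forces $\Gamma_+\cap\Gamma_-=\{z\}$ and $h(z)=\rho^*$. We move the origin to $z$ and measure lengths in units of $w$. By Lemma 7.2 ii), the cell at $x$ is open with probability
$$\frac12+\Bigl(\frac\delta w\Bigr)^{3/4}\Bigl(\frac{g(x)-v}{\sqrt{2\pi\rho^*}}+o(1)\Bigr), \tag{8}$$
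uniformly for bounded $x$.

The zero set of $g$ divides the plane into four cones. We number them cyclically, with $g>0$ on the odd ones. Near $z$, the curves $\Gamma_+$ and $\Gamma_-$ consist of four alternating rays. By Assumption R, one of them lies in the interior of each cone.

Let $E_n$ be the event that a component of $L_\rho$ meets both witnesses. Let $E_{n,T}$ be the event that an open path in $B(0,T)$ joins the parts of $\partial B(0,T)$ in cones 1 and 3. The main task is to prove
$$\lim_{T\to\infty}\limsup_{n\to\infty}\mathbb P(E_n\,\triangle\,E_{n,T})=0. \tag{9}$$

*Step 1: arms.* Let $R$ be large, depending on $v$. Consider the $(0,R)$-chains along the parts of $\Gamma_\pm$ outside $B(0,R)$. We use Lemma 7.1 i) with $u=r/\sigma$, for which $\xi=1$ in the present units. By Assumption R, with probability at least $1-Ce^{-cR}$, the chains along $\Gamma_+$ are open and the chain along $\Gamma_-$ is closed.

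On this event they contain four *arms* of alternating colors across the annulus $B(0,T)\setminus B(0,2R)$. If $c_1$ is small, each arm stays in a narrow cone around its ray. The open arms are connected to $B_1$ and $B_2$, respectively.

*Step 2: barriers.* A *barrier* between two neighboring arms is a path of cells that runs across both narrow cones and the region between them, and that is first open and then closed. If the arms exist, the open part of a barrier meets the open arm, and its closed part meets the closed arm. We show that a barrier exists near any circle of large radius $\varrho$ with probability at least $c$, where $c$ does not depend on $\varrho$ and $n$ is large.

Consider cones 1 and 2. Take an arc of the circle that starts inside cone 1, ends inside cone 2, and extends beyond both narrow cones by a fixed angle. It contains one point $y$ with $g(y)=v$. Along the arc we have $|g(x)-v|\ge c\varrho\|x-y\|$, and near it we have $\|\nabla g\|\le C\varrho$.

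Put $\ell=\varrho^{-4/7}$, and consider the $(y,\ell)$-chains along the two parts of the arc, both ending at $y$. Apply Lemma 7.1 ii) with $u=\varrho\ell\,(\delta/w)^{3/4}$, for which $\xi=(\varrho\ell)^{-4/3}=\ell$. By (8), the first chain is open with probability at least $c$, and the second is closed with probability at least $c$.

The two chains share their last link, so these events exclude each other. We combine them by resampling. Among the cells that meet the boxes of the two chains, explore the set $O$ of those joined by an open path to the starting box of the first chain. This reveals only $O$ and some closed cells. Resample all revealed cells. The new configuration has the original law and is independent of $O$.

Hence, with probability at least $c^2$, the set $O$ contains crossings of all rectangles of the first chain, while the second chain is closed in the new configuration. The crossings of the second chain then meet $O$, at the latest in the shared link. Follow them from the starting box of the second chain until they first hit $O$. Each cell passed before that is either unchanged or was revealed to be closed, so it is closed in the original configuration. Continuing within $O$ to the other starting box gives a barrier.

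The constructions for the radii $\varrho=4^j\in[8R,T/2]$ use disjoint sets of cells. So for fixed $R$, the probability that one of the four pairs of neighboring arms has no barrier tends to $0$ as $n\to\infty$ and then $T\to\infty$.

*Step 3: proof of (9).* Assume that the arms and the four barriers exist.

If $E_{n,T}$ occurs, its open path avoids the closed arms and therefore enters $B(0,2R)$. Its initial piece traverses the annulus between the closed arms on the side of cone 1. This piece meets either arm 1 or the open part of an adjoining barrier, so it is connected to arm 1. Likewise, the final piece is connected to arm 3. Hence $E_n$ occurs.

If $E_{n,T}$ fails, then by planar duality a closed path in $B(0,T)$ joins the boundary parts in cones 2 and 4. By the same argument, it is connected within $B(0,T)$ to both closed arms. Together with the closed chain along $\Gamma_-$, this gives a loop outside $L_\rho$ that is homotopic to $\Gamma_-$ in the complement of $B_1\cup B_2$. Hence $E_n$ fails.

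Letting $n$, $T$ and $R$ tend to infinity, in this order, proves (9).

*Step 4: proof of i).* By (8) and (F3), $\mathbb P(E_{n,T})$ converges for each $T$, to a limit determined by $T$, $g$, $\rho^*$ and $v$. By (9), $\mathbb P(E_n)$ converges too, and its limit is the same for $D^-$ and $D^+$. By monotonicity, the events $E_n$ for $D^-$, $D$ and $D^+$ therefore agree with probability tending to one. Finally,
$$\{\hat\rho>\rho^*+vr\}\subset E_n\subset\{\hat\rho\ge\rho^*+vr\}.$$
Since $v$ is arbitrary and Theorem 5.1 gives tightness, $(\hat\rho-\rho^*)/r$ converges in distribution. The tail bounds also follow from Theorem 5.1.

*Step 5: proof of ii).* Work with $D^-$, and fix $T$ and $v_1,\dots,v_k$. Let $f_i$ be the indicator of $E_{n,T}$ for the $i$-th tiling at level $\rho^*+v_ir$. By (9), Step 4 and induction on $k$, it suffices to show that $\operatorname{Cov}(f_1,f_2\cdots f_k)\to0$.

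Group the cells of the first tiling into adjacent pairs $(H,H')$ that are translates of each other. By the assumption on the shifts, each pair contains a disc $S$ of radius $c\delta$ that is bisected by the common edge and lies in a single cell of every other tiling. Let $\mathcal G_{H,H'}$ be generated by the points in $(H\cup H')\setminus S$ and the *number* of points in $S$. Let $\mathcal G$ be generated by all these $\sigma$-algebras. Then $f_2,\dots,f_k$ depend only on $\mathcal G$ and on their own tie-breaking variables. It thus suffices to show that $\operatorname{Var}\mathbb E[f_1\mid\mathcal G]\to0$.

Since $n\delta^2\to\infty$, the standardized counts in $H$ and $H'$ are asymptotically $Y+W$ and $Y'-W$. Here $(Y,Y')$ is a non-degenerate centered normal pair determined by $\mathcal G_{H,H'}$. The variable $W$ is an independent, non-degenerate centered normal variable, which comes from the binomial division of the points in $S$. By (8), the standardized thresholds tend to $0$.

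If $Y,Y'\in[1,2]$, each color pattern other than (closed, closed) has conditional probability at least $c$. If $Y,Y'\in[-2,-1]$, the same holds for each pattern other than (open, open). Both cases have probability at least $c$. Consequently, every centered function $\chi$ of the two colors satisfies $\mathbb E\operatorname{Var}(\chi\mid\mathcal G_{H,H'})\ge c\operatorname{Var}\chi$. Equivalently, for some fixed $\theta<1$,
$$\|\mathbb E[\chi\mid\mathcal G_{H,H'}]\|_2\le\theta\|\chi\|_2.$$

Expand $f_1$ in the orthonormal basis of products of standardized cell colors. Let $q_j$ be the sum of the squared coefficients of degree $j$. Different pairs are independent, so the last inequality tensorizes. Since $j$ cells occupy at least $j/2$ pairs,
$$\operatorname{Var}\mathbb E[f_1\mid\mathcal G]\le\sum_{j\ge1}\theta^jq_j.$$
If a randomized algorithm determines $f_1$ and queries each cell with probability at most $\pi$, then $q_j\le j\pi$. This is the revealment inequality of [25], whose proof applies unchanged to any product measure.

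Choose uniformly among $N$ disjoint chords of $B(0,T)$ that join the boundary parts in cones 2 and 4, and explore the open clusters meeting that chord. This determines $f_1$. By (8) and (F2), applied to closed loops in nested annuli, an open path from a given cell reaches a fixed positive distance with probability $o(1)$. Hence $\pi\le1/N+o(1)$. Since $N$ is arbitrary, the assertion follows. ∎

**Proof of Theorem 5.4:** The upper bound on $\delta$ gives $\delta\le n^{-b}\sigma^{1/\kappa}$. For small $\vartheta$ and large $n$, we therefore have $\delta n^{\nu\vartheta}<c_0(\sigma n^{-\vartheta})^{1/\kappa}$. Now combine Theorem 4.2 with Proposition 3.2. ∎

**Proof of Theorem 5.5:** Put $\varepsilon=\sigma/\log n$ and $w=c_0\varepsilon^{1/\kappa}$. Then $n\varepsilon^2\to\infty$, and $w\ge\delta n^{b/2}$ for large $n$. Take $D^\pm$ from Lemma 7.2 i), which holds in every dimension, and let $\rho=\rho^*+v\sqrt{\rho^*}\,\sigma$. Call a cube open if its count is at least $n\delta^d\rho$. By the central limit theorem, a cube with a Poisson count of mean $n\delta^d(\rho^*\pm2\varepsilon)$ is open with probability $1-\Phi(v)+o(1)$. The components of $L_\rho$ come from clusters of open cubes joined by common faces.

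Suppose that $1-\Phi(v)<p<p_c(d)$. By M i), a component meeting both witnesses contains a point at distance greater than $w$ from $M_{\rho^*+\varepsilon}$. Within distance $w/2$ of such a point, the cubes computed from $D^+$ are open with probability at most $p$. By subcritical exponential decay [9], the probability of an open path of diameter $w/4$ in any such region is at most $Cn\,e^{-cw/\delta}\to0$. Hence $\mathbb P(\hat\rho\le\rho)\to1$.

Suppose instead that $1-\Phi(v)>p>p_c(d)$. Inside $M_{\rho^*-\varepsilon}$, the open cubes computed from $D^-$ dominate site percolation with parameter $p$. Let $N=\lceil\log^2n\rceil$. By [23], each of the following fails for this percolation with probability at most $Ce^{-cN}$:

- a given box of side $2N$ contains a cluster of diameter at least $N$;
- a given box of side $4N$ contains only one such cluster.

With probability tending to one, both hold for all boxes meeting $X$. By M ii), we can move a box of side $4N$ in single lattice steps from $B_1$ to $B_2$ within $M_{\rho^*-\varepsilon}$. Consecutive boxes share a box of side $2N$, so their large clusters intersect. Hence $\mathbb P(\hat\rho\ge\rho)\to1$. ∎

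## References

[1] D. Ahlberg and J. E. Steif, with an appendix by G. Pete. Scaling limits for the threshold window: When does a monotone Boolean function flip its outcome? *Ann. Inst. H. Poincaré Probab. Statist.* 53, 2017.

[2] E. Arias-Castro and G. R. Grimmett. Cluster detection in networks using percolation. *Bernoulli* 19, 2013.

[3] I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90, 1999.

[4] M. Campanino and L. Russo. An upper bound on the critical percolation probability for the three-dimensional cubic lattice. *Ann. Probab.* 13, 1985.

[5] K. Chaudhuri, S. Dasgupta, S. Kpotufe and U. von Luxburg. Consistent procedures for cluster tree estimation and pruning. *IEEE Trans. Inform. Theory* 60, 2014.

[6] K. P. Choi. On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* 121, 1994.

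[7] H. Du, Y. Gao, X. Li and Z. Zhuang. Sharp asymptotics for arm probabilities in critical planar percolation. *Comm. Math. Phys.* 405, 2024. Numbering as in arXiv:2205.15901.

[8] C. Garban, G. Pete and O. Schramm. The scaling limits of near-critical and dynamical percolation. *J. Eur. Math. Soc.* 20, 2018.

[9] G. Grimmett. *Percolation*, 2nd edition. Springer, 1999.

[10] J. A. Hartigan. *Clustering Algorithms*. Wiley, 1975.

[11] J. A. Hartigan. Consistency of single linkage for high-density clusters. *J. Amer. Statist. Assoc.* 76, 1981.

[12] H. Henneuse. Persistence-based modes inference. arXiv:2407.15449.

[13] H. Kesten. Scaling relations for 2D-percolation. *Comm. Math. Phys.* 109, 1987.

[14] J. Kim, Y.-C. Chen, S. Balakrishnan, A. Rinaldo and L. Wasserman. Statistical inference for cluster trees. *Adv. Neural Inf. Process. Syst.* 29, 2016.

[15] L. Köhler-Schindler and V. Tassion. Crossing probabilities for planar percolation. *Duke Math. J.* 172, 2023.

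[16] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

[17] R. Lachièze-Rey and S. Muirhead. Asymptotics for the critical level and a strong invariance principle for high intensity shot noise fields. *Ann. Inst. H. Poincaré Probab. Statist.* 59, 2023.

[18] S. Muirhead and H. Vanneuville. The sharp phase transition for level set percolation of smooth planar Gaussian fields. *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.

[19] P. Nolin. Near-critical percolation in two dimensions. *Electron. J. Probab.* 13, 2008.

[20] P. Nolin. Critical exponents of planar gradient percolation. *Ann. Probab.* 36, 2008.

[21] R. O'Donnell, M. Saks, O. Schramm and R. Servedio. Every decision tree has an influential variable. *Proc. 46th FOCS*, 2005.

[22] M. D. Penrose. Single linkage clustering and continuum percolation. *J. Multivariate Anal.* 53, 1995.

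[23] M. D. Penrose and A. Pisztora. Large deviations for discrete and continuous percolation. *Adv. Appl. Probab.* 28, 1996.

[24] B. Sapoval, M. Rosso and J.-F. Gouyet. The fractal nature of a diffusion front and the relation to percolation. *J. Physique Lett.* 46, 1985.

[25] O. Schramm and J. E. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.* 171, 2010.

[26] S. Smirnov and W. Werner. Critical exponents for two-dimensional percolation. *Math. Res. Lett.* 8, 2001.

[27] I. Steinwart. Fully adaptive density-based clustering. *Ann. Statist.* 43, 2015.

[28] I. Steinwart, B. K. Sriperumbudur and P. Thomann. Adaptive clustering using kernel density estimators. *J. Mach. Learn. Res.* 24(275), 2023. arXiv:1708.05254.

[29] D. Wang, X. Lu and A. Rinaldo. DBSCAN: Optimal rates for density-based cluster estimation. *J. Mach. Learn. Res.* 20, 2019.
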